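# Label Propagation on the $\mathbf f$-Adjusted Graph: a Diagonal Modification that Removes Spikes

Claude

*Autonomous unpublished manuscript*

This note asks whether the $\mathbf f$-adjusting of Kurras et al. (2014) can remove the spikes of label propagation on every graph. It has three sections. Section A explains the question, the answer and the earlier work. Section B treats the case that $\mathbf f$ may depend on the label values. Section C treats the case that $\mathbf f$ depends only on the label positions and adds little volume, and determines the optimal bound.

## A. The Spike Problem

### A.1. Spikes in Semi-Supervised Learning

Label propagation (Zhu et al., 2003) extends values $g$, given on a set $S$ of labeled vertices, harmonically to the whole graph. With few labels the result is often almost constant and jumps to the prescribed values right next to $S$ (Nadler et al., 2009). We measure this effect by
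$$\operatorname{slope}(u):=\max_{ij\in E}|u_i-u_j|.$$
The least slope of any extension of $g$ is $\operatorname{Lip}(g)$, the Lipschitz constant of $g$ in the hop-distance $\mathrm{hd}$. Label propagation can be worse by an unbounded factor, already on three-dimensional grids with two labels.

Kurras et al. (2014, Supplement A.2.2) remove the spikes in an example by $\mathbf f$-adjusting, with $f_i/d_i$ decaying exponentially in $\mathrm{hd}(i,S)$. That choice aims at a sharp class boundary, and on a path with labeled ends it creates a jump in the middle. We ask:

*Does every graph have an $\mathbf f$-adjustment on which label propagation has nearly the least possible slope?*

Counting suggests that it does not. Since $\mathbf f$-adjusting changes only the diagonal of the normalized Laplacian, it has $n$ parameters with which to control up to $\binom n2$ edges of arbitrary weights.

### A.2. The answer

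**Known label values.** The answer is yes, with an absolute constant. For every connected weighted graph and every $g$, some $\mathbf f$ gives slope at most $9\operatorname{Lip}(g)$. More generally, *every* function $v$ that obeys the maximum principle is reproduced from its labels by some $\mathbf f$, up to a uniform error of $4\operatorname{slope}(v)$ (Theorem B.3). At this resolution, vertex weights are as expressive as arbitrary edge weights.

**Unknown label values.** Now let one $\mathbf f$ serve all $g$, and let it only add volume, at most a fraction $\delta$ of the original. The best achievable factor is then, in the worst case, of order exactly
$$\kappa\sqrt{\Delta/\delta}$$
(Theorems C.4 and C.6). Here $\kappa$ is the doubling dimension of $S$, which is at most $\log_2|S|$. The number $1/\Delta$ is the smallest modulus of a non-zero off-diagonal entry of the normalized Laplacian. For unweighted graphs, $\Delta$ is at most the maximum degree. The number of vertices does not enter. Without the restriction on the volume, all connected $\varepsilon$-graphs in $\mathbb R^m$ admit a factor that depends only on $m$ (Corollary C.5).

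### A.3. Earlier approaches

Shi et al. (2017) increase the weights of the edges at labeled vertices. Calder and Slepčev (2020) show that this still degenerates. They prove that weights $\operatorname{dist}(\cdot,S)^{-\alpha}$ with $\alpha>m-2$ give a continuum limit that attains the labels continuously. Their weights are explicit, but their theory concerns i.i.d. samples in $\mathbb R^m$ and a fixed label set. Our bounds hold for arbitrary graphs and label sets. Lipschitz learning (Kyng et al., 2015) attains the least slope, but it is non-linear in $g$.

Theorem B.3 has a continuous relative: a smooth function without critical points is locally harmonic for some scalar conductivity (Briane et al., 2014). On graphs, exact realization fails (Remark 1).

Lee and Naor (2005) construct a linear extension operator with loss $O(\kappa)$ from random partitions. Theorem C.4 attains this order, for bounded $\Delta/\delta$, by label propagation itself.

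Closest to the method of Section C is the localization of electrical flows. Schild et al. (2018) proved it with a factor $O(\log^2 n)$, which Gurel-Gurevich, Nachmias and Sachdeva improved to $O(\log n)$. The latter bound is quoted in arXiv:2612.36280, which uses it to obtain an optimal oblivious routing from a single choice of edge weights. Our passage from an average bound to a uniform one is of the same kind. Applied to the graph with $S$ contracted, localization gives a version of Proposition C.3 whose constant grows with $n$. The spike problem arises as $n\to\infty$, so our main task is to remove this dependence.

## B. Known Label Values

After fixing the notation, we cut a given function into steps. We then find vertex weights that make the steps harmonic, which leads to Theorem B.3.

### B.1. Notation

Let $W=[w_{ij}]$ be a symmetric non-negative matrix whose graph on $V=\{1,\dots,n\}$, $n\ge2$, is connected. The edge set $E$ consists of the pairs $i\ne j$ with $w_{ij}>0$. Let $\mathbf d:=W\mathbf 1$ and $\operatorname{vol}(A):=\sum_{i\in A}d_i$. For $\mathbf f\in\mathbb R^n_{>0}$ the **$\mathbf f$-scaled** matrix $\tilde W_{\mathbf f}$ has the entries
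$$\tilde w_{ij}:=x_iw_{ij}x_j,\qquad x_i:=\sqrt{f_i/d_i}.$$
Choosing $\mathbf f$ is the same as choosing $\mathbf x>0$. The **$\mathbf f$-adjusted** graph adds selfloops, possibly negative, so that the degrees become $\mathbf f$. It leaves the off-diagonal entries of the normalized Laplacian unchanged:
$$\tilde w_{ij}/\sqrt{f_if_j}=w_{ij}/\sqrt{d_id_j}.\tag{1}$$

Fix $\emptyset\ne S\subseteq V$. Selfloops do not affect label propagation. Its output $H_{\mathbf f}g$ for $g:S\to\mathbb R$ is the unique $u$ with $u|_S=g$ and $\sum_j\tilde w_{ij}(u_i-u_j)=0$ for $i\notin S$. Every $u_i$ is an average of values of $g$.

We say that $v:V\to\mathbb R$ **obeys the maximum principle** if, for all $t$, every connected component of $\{v>t\}$ and of $\{v\le t\}$ meets $S$. This holds for every $H_{\mathbf f}g$. It also holds for harmonic and $p$-harmonic extensions ($1<p<\infty$) under any positive weights on $E$.

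### B.2. Cutting a function into steps

In this subsection $v$ obeys the maximum principle and $\operatorname{slope}(v)\le1$. For $m\in\mathbb Z$ let $Z_m:=\{3m<v\le3m+1\}$.

**Lemma B.1 (Staircase Decomposition).** *$V$ can be partitioned into **barriers** $B_m\subseteq Z_m$, **pockets** $P_m\subseteq Z_m$ and connected **blocks**, each block having an integer rank, such that:*

*(i) On a block of rank $m$ we have $3m-3<v\le3m+1$.*

*(ii) Edges leaving $P_m$ end in $B_m$. Edges leaving a block of rank $m$ end in $B_{m-1}\cup B_m$. No vertex has neighbors in two different barriers.*

*(iii) Every vertex of $B_m$ is adjacent to a block of rank $m$ and to a block of rank $m+1$.*

*(iv) Every block of rank $m$ that contains no label is adjacent to both $B_{m-1}$ and $B_m$.*

*Proof.* The set $Z_m$ separates $\{v\le3m\}$ from $\{v>3m+1\}$. Let $B_m$ be an inclusion-minimal subset of $Z_m$ that still does so. Let $A_m$ be the union of the components of $V\setminus B_m$ that meet the first set, and $U_m$ the union of those that meet the second. The remaining components form $P_m\subseteq Z_m$. The blocks are the components of $V\setminus\bigcup_m(B_m\cup P_m)$.

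For each $m$, a block $K$ lies in $A_m$ or in $U_m$. We have $A_m\subseteq\{v\le3m+1\}\subseteq A_{m+1}$. Define the rank of $K$ as the least $m$ with $K\subseteq A_m$. Then $K\subseteq U_{m-1}\cap A_m$, which gives (i).

A neighbor of $b\in B_m$ satisfies $3m-1<v\le3m+2$, and these intervals are disjoint for different $m$. Such a neighbor lies in $U_{m-1}\cap A_{m+1}$ and in no $Z_{m'}$ with $m'\neq m$. So it belongs to a block of rank $m$ if it lies in $A_m$, to a block of rank $m+1$ if it lies in $U_m$, and to $B_m\cup P_m$ otherwise. This gives (ii). By minimality, $b$ has neighbors in both $A_m$ and $U_m$, which gives (iii).

By the maximum principle, every component of $A_m$ contains a label. Hence an unlabeled block $K$ of rank $m$ has a neighbor in $A_m\setminus K$, and by (ii) this neighbor lies in $B_{m-1}$. The same argument with $U_{m-1}$ gives a neighbor in $B_m$. □

We call an edge between a block and a barrier a **link**. Links are oriented from rank $m$ to $B_m$, and from $B_m$ to rank $m+1$. A flow on the links is **balanced** if inflow equals outflow at every barrier vertex and at every unlabeled block.

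We use the matrix scaling theorem (Menon, 1968): if two non-negative matrices without zero rows or columns have the same zero pattern, then the rows and columns of the first can be multiplied by positive numbers so that it attains the row and column sums of the second.

**Lemma B.2 (Balanced Steps).** *There are $\mathbf y\in\mathbb R^n_{>0}$ and $\hat v:V\to\mathbb R$, with $\hat v=3m-1$ on blocks of rank $m$ and $3m-1<\hat v<3m+2$ on $B_m\cup P_m$, such that the flow $\psi_{ij}:=y_iw_{ij}y_j(\hat v_j-\hat v_i)$ on the links $i\to j$ is balanced.*

*Proof.* Contracting the blocks turns the links into an acyclic multigraph. By (iii) and (iv), all its sources and sinks are labeled blocks. Sending a unit flow along one maximal directed path through each link gives a balanced flow $\phi$ that is positive on all links. Let $\phi_b$ be the flow through the barrier vertex $b$.

Form a matrix with two rows $(b,-)$ and $(b,+)$ for each barrier vertex, and one column for each block vertex $i$ incident to a link. Put $w_{ib}$ in row $(b,-)$ if $i\to b$, put it in row $(b,+)$ if $b\to i$, and put zeros elsewhere. The flow $\phi$ defines a second matrix with the same pattern. Scale the first to the row and column sums of the second, and let $y_i$ be the column factors. The scaled entries are
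$$\phi_b\,w_{ib}y_i/a_b^{\pm},\qquad\text{where } a_b^-:=\sum_{i\to b}w_{ib}y_i,\quad a_b^+:=\sum_{b\to i}w_{ib}y_i .$$
By (ii), the links at a block vertex all enter it or all leave it. So the scaled entries have the same inflow and outflow as $\phi$ at every vertex, and they form a balanced flow.

For $b\in B_m$ set
$$y_b:=\frac{\phi_b}3\Big(\frac1{a_b^-}+\frac1{a_b^+}\Big),\qquad \hat v_b:=3m-1+\frac{\phi_b}{y_ba_b^-}=3m+2-\frac{\phi_b}{y_ba_b^+}.$$
Then $\psi$ equals the scaled entries. Finally set $\hat v:=3m+\frac12$ on $P_m$, and $y_i:=1$ wherever it is still undefined. □

### B.3. Vertex weights imitate all edge weights

**Theorem B.3 (Attainable Soft Labels).** *Let $v$ obey the maximum principle. Then there is $\mathbf f\in\mathbb R^n_{>0}$ with*
$$\|H_{\mathbf f}(v|_S)-v\|_\infty\le4\operatorname{slope}(v).$$

*Proof.* Constant $v$ is trivial, so we may assume $\operatorname{slope}(v)=1$. Take $\mathbf y$ and $\hat v$ from Lemma B.2. Set $x_i:=y_i$ on blocks and $x_i:=\epsilon y_i$ elsewhere. We let $\epsilon\to0$, and implied constants may depend on everything except $\epsilon$. The weights $\tilde w_{ij}$ have order $1$ inside blocks, order $\epsilon$ on links, and order $\epsilon^2$ on all other edges.

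Let $\hat u:=H_{\mathbf f}(\hat v|_S)$ and $e:=\hat u-\hat v$. Then $e=O(1)$ and $e|_S=0$. For $\mathcal E(p,q):=\sum_{ij\in E}\tilde w_{ij}(p_i-p_j)(q_i-q_j)$, harmonicity gives $\mathcal E(\hat u,e)=0$. Since $\hat v$ is constant on blocks,
$$\mathcal E(e,e)=-\mathcal E(\hat v,e)=-\epsilon\sum_{i\to j}\psi_{ij}(e_j-e_i)+O(\epsilon^2).$$
In the last sum, replace $e$ on each block by its value at one vertex of that block, a labeled one if possible. This changes the sum by $O(\sqrt{\mathcal E(e,e)})$. The new sum is zero, because $\psi$ is balanced. Hence $\mathcal E(e,e)=O(\epsilon^2)$.

It follows that $e$ changes by $O(\sqrt\epsilon)$ along links and along edges inside blocks. Such edges connect every block and every barrier vertex to $S$, so $e\to0$ on blocks and barriers. By (ii), each value of $\hat u$ on $P_m$ is an average of its values on $B_m\cup(P_m\cap S)$. So for small $\epsilon$ we have $3m-1<\hat u<3m+2$ on $B_m\cup P_m$, and thus $|\hat u-v|<2$ there.

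By (i) and Lemma B.2 there is $\eta>0$, independent of $\epsilon$, with $-2+\eta\le v-\hat v\le2$ on $V$. For $u:=H_{\mathbf f}(v|_S)$, averaging gives $-2+\eta\le u-\hat u\le2$. So $|u-v|<4$ on barriers and pockets. On blocks,
$$|u-v|=|(u-\hat u)-(v-\hat v)+e|\le4-\eta+|e|,$$
which is below $4$ for small $\epsilon$. □

**Corollary B.4 (No Spikes).** *For every $g:S\to\mathbb R$ there is $\mathbf f$ with $\operatorname{slope}(H_{\mathbf f}g)\le9\operatorname{Lip}(g)$.*

*Proof.* The function $\min_{s\in S}(g(s)+\operatorname{Lip}(g)\,\mathrm{hd}(s,\cdot))$ extends $g$ with slope at most $\operatorname{Lip}(g)$. Among all such extensions let $v$ minimize $\sum_{ij\in E}(v_i-v_j)^2$. Suppose that a component of $\{v>t\}$ or of $\{v<t\}$ misses $S$. Setting $v:=t$ on it increases no edge difference and decreases at least one, a contradiction. As $V$ is finite, $v$ therefore obeys the maximum principle. Theorem B.3 gives an output of slope at most $(1+2\cdot4)\operatorname{slope}(v)$. □

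**Remark 1.** The error in Theorem B.3 is optimal up to its constant. Take the unweighted cycle $a,p,b,q$ with $S=\{a,b\}$, $v_a=v_q=0$ and $v_b=v_p=1$. Then $v$ obeys the maximum principle and has slope $1$. Every output has $u_p=u_q$, so the error is at least $1/2$.

**Remark 2.** The vector $\mathbf f$ constructed above depends on $g$ and may be very far from $\mathbf d$. The next section removes both drawbacks.

## C. Unknown Label Values

We first bound the slope on average, for all weights at once. A fixed point argument then gives a bound on every edge. Finally we show that this bound is optimal.

### C.1. Notation

Let $\rho$ be any metric on $V$ with $\rho(i,j)\le1$ on edges, for example $\mathrm{hd}$. Let $\kappa\ge1$ be such that every ball of $(S,\rho)$ is covered by $2^\kappa$ balls of half the radius. One can always take $\kappa=\max\{1,\log_2|S|\}$. A set is **$r$-separated** if its points have distances at least $r$. Repeated halving shows that
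$$\text{a ball of radius } R\ge r \text{ in } S \text{ contains at most } (4R/r)^\kappa \text{ points of an } r\text{-separated set.}\tag{2}$$

Let $\omega_i$ be the distribution of the first vertex of $S$ visited by the random walk from $i$. For the walk on $\tilde W_{\mathbf f}$ we have $(H_{\mathbf f}g)_i=\langle\omega_i,g\rangle$. For a signed measure $\nu$ on $S$ of total mass zero, let $\|\nu\|$ be the maximum of $\langle\nu,g\rangle$ over all $g$ that are $1$-Lipschitz for $\rho$. The **stretch**
$$\Lambda(\mathbf f):=\max_{ij\in E}\|\omega_i-\omega_j\|$$
is the least number with $\operatorname{slope}(H_{\mathbf f}g)\le\Lambda(\mathbf f)\operatorname{Lip}_\rho(g)$ for all $g$.

Let $\Delta(W):=\max_{ij\in E}\sqrt{d_id_j}/w_{ij}$. We call $\mathbf f$ **$\delta$-small** if $\mathbf f\ge\mathbf d$ and $\sum_if_i\le(1+\delta)\operatorname{vol}(V)$. From $2x_ix_j\le x_i^2+x_j^2$ we get
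$$\sum_{i,j}\tilde w_{ij}\le\sum_if_i.\tag{3}$$
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### C.2. The slope is small on average

In this subsection $X_t$ is the random walk on an arbitrary connected $W$. It starts at $s\in S$ with probability $d_s/\operatorname{vol}(S)$, and $\tau:=\min\{t\ge1\mid X_t\in S\}$. Since $W$ is symmetric, the excursion $(X_0,\dots,X_\tau)$ has the same law as its reversal. For the same reason, $\mathbb P(X_t=i,\ t<\tau)$ equals $d_i/\operatorname{vol}(S)$ times the probability that the walk from $i$ first meets $S$ at time $t$. Summing over $t$ gives, for any function $J$,
$$\mathbb E\sum_{t<\tau}J(X_t,X_{t+1})=\frac1{\operatorname{vol}(S)}\sum_{i,j}w_{ij}J(i,j).\tag{4}$$

The next lemma is an excursion form of the Markov type 2 property of Ball (1992). Its proof adapts the forward and backward martingales of Naor et al. (2006) and the summation over scales of Ding et al. (2013).

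**Lemma C.1 (Excursions Are Short).** *It holds that $\mathbb E\rho(X_0,X_\tau)^2\le C\kappa\,\mathbb E\tau$.*

*Proof.* Fix $r\ge16$ and let $T:=r^2/(640\kappa)$. Let $\varphi:V\to\mathbb R$ be $1$-Lipschitz, and let $b(i):=\sum_jw_{ij}(\varphi_j-\varphi_i)/d_i\in[-1,1]$. Then
$$M_t:=\varphi(X_t)-\varphi(X_0)-\sum_{k<t}b(X_k)$$
is a martingale with increments bounded by $2$. If $M'$ denotes the value of $M_\tau$ on the reversed excursion, then
$$M_\tau-M'=2(\varphi(X_\tau)-\varphi(X_0))-b(X_0)+b(X_\tau).$$
So $\varphi(X_\tau)-\varphi(X_0)\ge3r/4$ forces $|M_\tau|\ge r/2$ or $|M'|\ge r/2$.

On the event $\{|M_\tau|\ge r/2,\ \tau\le T\}$, the process $|M_t|$ reaches $r/8$ by time $\min\{\tau,T\}$. The fourth moment of the maximum of a martingale is at most $C$ times the second moment of its quadratic variation (Burkholder, 1973). So this has probability at most $Cr^{-4}\,\mathbb E\min\{\tau,T\}^2$. At that moment $|M_t|\le r/4$, and $M$ must move by another $r/4$ within $T$ steps. By Azuma's maximal inequality, this has conditional probability at most $2e^{-r^2/(128T)}=2e^{-5\kappa}$. Since $(M',\tau)$ has the law of $(M_\tau,\tau)$,
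$$\mathbb P\big(\varphi(X_\tau)-\varphi(X_0)\ge\tfrac34r,\ \tau\le T\big)\le Ce^{-5\kappa}r^{-4}\,\mathbb E\min\{\tau,r^2\}^2.$$

Take a maximal $r/8$-separated subset of $S$. By (2) it can be colored greedily with at most $128^\kappa\le e^{5\kappa}$ colors so that points of equal color are more than $4r$ apart. Suppose that $r<\rho(X_0,X_\tau)\le2r$. Let $\varphi$ be the distance to the color class of a point within $r/8$ of $X_0$. Then $\varphi(X_0)\le r/8$ and $\varphi(X_\tau)\ge7r/8$. A union bound over the colors gives
$$\mathbb P\big(r<\rho(X_0,X_\tau)\le2r\big)\le\mathbb P(r^2<640\kappa\tau)+Cr^{-4}\,\mathbb E\min\{\tau,r^2\}^2.$$
Multiply by $4r^2$ and sum over $r=16,32,\dots$. The series under the expectations are geometric, with sums at most $C\kappa\tau$ and $C\tau$. Distances up to $16$ contribute at most $256\le256\,\mathbb E\tau$. □

The second lemma uses an entropy summed over all scales, a device known from Bubeck et al. (2018).

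**Lemma C.2 (Martingales of Measures).** *Let $z\in S$, let $Y$ be a random point of $S$, and let $\mu_t$ be its conditional law with respect to a filtration $(\mathcal F_t)$. Then*
$$\mathbb E\sum_t\|\mu_{t+1}-\mu_t\|^2\le C\kappa\,\mathbb E\rho(z,Y)^2.$$

*Proof.* Write $|y|:=\rho(z,y)$. For $r\in2^{\mathbb Z}$ choose a maximal $r$-separated subset of $S$ containing $z$, and let $\pi_r$ map each point of $S$ to a nearest point of this subset. A **cell** of scale $r_Q=r$ is a non-empty set
$$Q=\{y\mid\pi_ry=p,\ \pi_{2r}y=p'\}\quad\text{with } p\ne p'.$$
Cells of different scales count as different. Note that $\rho(p,p')\le3r$. The map $\pi_r$ is the identity for small $r$ and equals $z$ for large $r$. So there are finitely many cells, and $g(y)-g(z)=\sum_r(g(\pi_ry)-g(\pi_{2r}y))$. Further, $y\in Q$ implies $r_Q\le2|y|$, since otherwise $p=p'=z$. Hence
$$\|\nu\|\le3\sum_Qr_Q|\nu(Q)|,\qquad\sum_{Q\ni y}r_Q\le4|y|.\tag{5}$$
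For a probability measure $\mu$ on $S$ define
$$\Phi(\mu):=\sum_Qr_Q\,\mu(Q)\log\frac1{\mu(Q)}\ge0,\qquad a(\mu):=\Big(\sum_y\mu(y)|y|^{3/2}\Big)^{2/3}.$$

*Step 1: $\Phi(\mu)\le C\kappa\,a(\mu)$.* We may assume $a:=a(\mu)>0$. Let $k_Q\ge0$ be the least integer such that $Q$ meets the ball of radius $2^{k_Q}r_Q$ around $z$. Then $2^{k_Q}\le2|y|/r_Q$ for all $y\in Q$. Applying (2) to $p$ and $p'$ shows that each scale has at most $4^{(k+3)\kappa}$ cells with $k_Q=k$. So the numbers
$$q_Q:=8^{-(k_Q+3)\kappa}\min\{1,a^2/r_Q^2\}$$
satisfy $\sum_Qr_Qq_Q\le\sum_r\min\{r,a^2/r\}\le4a$. For each $y$, summing over the scales $r\le2|y|$ gives
$$\sum_{Q\ni y}r_Q\log\frac1{q_Q}\le C\kappa|y|+8|y|\log_+\frac{2|y|}a\le C\kappa|y|+C\frac{|y|^{3/2}}{\sqrt a}.$$
Integrate against $\mu$, and use $t\log(1/t)\le t\log(1/q)+q$ with $t=\mu(Q)$ and $q=q_Q$. This proves the claim.

*Step 2: a single increment.* Let $a_t:=a(\mu_t)$. Let
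$$\operatorname{kl}(\alpha,\beta):=\alpha\log\frac\alpha\beta-\alpha+\beta\ \ge\ \frac{(\alpha-\beta)^2}{2(\alpha+\beta)},\qquad K_t:=\sum_Qr_Q\operatorname{kl}(\mu_{t+1}(Q),\mu_t(Q)).$$
Cells with $\mu_t(Q)=0$ are omitted, as they have $\mu_{t+1}(Q)=0$ almost surely. Since $\mu_t(Q)$ is a martingale,
$$\mathbb E[K_t\mid\mathcal F_t]=\Phi(\mu_t)-\mathbb E[\Phi(\mu_{t+1})\mid\mathcal F_t].\tag{6}$$
Cauchy–Schwarz and (5) give $\|\mu_{t+1}-\mu_t\|^2\le72(a_t+a_{t+1})K_t$. Comparing both measures with the point mass at $z$ also gives $\|\mu_{t+1}-\mu_t\|\le a_t+a_{t+1}$.

*Step 3: summation.* Let $a^*:=\sup_ta_t$. Let $R_t$ be the least element of $\{0\}\cup2^{\mathbb Z}$ that is at least $\max_{k\le t}a_k$. A step with $R_{t+1}>R_t$ contributes at most $4R_{t+1}^2$, so all such steps together contribute at most $C(a^*)^2$.

A step with $R_{t+1}=R_t=R$ contributes at most $144RK_t$. For $R>0$ let $T_R$ be the first time with $R_t=R$. By (6) and Step 1,
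$$\mathbb E\sum_{t\ge T_R}K_t\le\mathbb E[\Phi(\mu_{T_R});\,T_R<\infty]\le C\kappa R\;\mathbb P(a^*>R/2).$$
Multiplying by $144R$ and summing over $R$ gives at most $C\kappa\,\mathbb E(a^*)^2$. Finally, $a_t^{3/2}=\mathbb E[|Y|^{3/2}\mid\mathcal F_t]$ is a martingale, so Doob's inequality in $L^{4/3}$ gives $\mathbb E(a^*)^2\le C\,\mathbb E|Y|^2$. □

**Proposition C.3 (Average Slope).** *For every connected $W$, the random walk on $W$ satisfies*
$$\sum_{i,j}w_{ij}\|\omega_i-\omega_j\|^2\le C\kappa^2\sum_{i,j}w_{ij}.$$

*Proof.* Condition on $X_0=z$ and let $Y:=X_\tau$. For $t\ge1$, the law of $Y$ given the first $t$ steps is $\omega_{X_{\min\{t,\tau\}}}$. So Lemma C.2 covers all steps of the excursion except the first. The first satisfies $\|\omega_{X_1}-\omega_z\|\le\mathbb E[\rho(z,Y)\mid X_1]$. With Jensen's inequality and Lemma C.1 we get
$$\mathbb E\sum_{t<\tau}\|\omega_{X_{t+1}}-\omega_{X_t}\|^2\le C\kappa\,\mathbb E\rho(X_0,X_\tau)^2\le C\kappa^2\,\mathbb E\tau.$$
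Apply (4) to both sides. □

### C.3. A small adjustment controls every edge

**Theorem C.4 (One Adjustment for All Labels).** *For every connected $W$, every $S$ and every $0<\delta\le1$ there is a $\delta$-small $\mathbf f$ with*
$$\Lambda(\mathbf f)\le C\kappa\sqrt{\Delta(W)/\delta}.$$

*Proof.* For $\mathbf p$ in the probability simplex let $\mathbf f:=\mathbf d+\delta\operatorname{vol}(V)\,\mathbf p$, and let
$$\gamma_i(\mathbf p):=\frac1{f_i}\sum_j\tilde w_{ij}\|\omega_i-\omega_j\|^2,$$
where $\omega$ refers to $\tilde W_{\mathbf f}$. Since $\mathbf f\ge\mathbf d$, the map $\gamma$ is continuous. By Brouwer's theorem, some $\mathbf p$ equals the Euclidean projection of $\mathbf p+\gamma(\mathbf p)$ onto the simplex. This means $\langle\gamma,\mathbf p'-\mathbf p\rangle\le0$ for all $\mathbf p'$ in the simplex. Proposition C.3 for $\tilde W_{\mathbf f}$, together with (3), now gives
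$$\max_i\gamma_i=\sum_ip_i\gamma_i\le\frac{\sum_if_i\gamma_i}{\delta\operatorname{vol}(V)}\le\frac{C\kappa^2\sum_if_i}{\delta\operatorname{vol}(V)}\le\frac{2C\kappa^2}\delta.$$
It remains to use that the modification is diagonal. By (1), every edge satisfies
$$\frac{w_{ij}}{\sqrt{d_id_j}}\|\omega_i-\omega_j\|^2=\frac{\tilde w_{ij}}{\sqrt{f_if_j}}\|\omega_i-\omega_j\|^2\le\sqrt{\gamma_i\gamma_j}\le\frac{2C\kappa^2}{\delta}.\qquad\square$$

**Remark 3.** Composing with linear functionals shows that the same $\mathbf f$ and the same bound work for labels in any normed space. In particular they work for any number of classes.

**Corollary C.5 (Neighborhood Graphs).** *Let $V\subset\mathbb R^m$ be any finite set whose unweighted $\varepsilon$-graph is connected, and let $\rho$ be the Euclidean distance divided by $\varepsilon$. For every $S$ there is $\mathbf f\in\mathbb R^n_{>0}$ with $\Lambda(\mathbf f)\le C^m$.*

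*Proof.* Extend a maximal independent subset of $S$ to a maximal independent set $I$ of $V$. If $|I|=1$, then $S$ has diameter at most $2$ and any $\mathbf f$ works. Otherwise, join any two vertices of $I$ at hop-distance at most $3$ by a shortest path, and let $U$ be the set of all vertices on these paths.

Every vertex lies in $I$ or next to it. So the graph induced on $U$ is connected, and vertices of $U$ at hop-distance at most $3$ in $V$ are at most $11$ hops apart in $U$. Comparing Euclidean volumes shows that the induced graph has degrees at most $C^m$, and that $\kappa\le Cm$. Theorem C.4 with $\delta=1$ and label set $S\cap U$ gives factors $(x_i)_{i\in U}$ of stretch $\Lambda_U\le C^m$.

Put $x_i:=\eta$ outside $U$ and let $\eta\to0$. The limiting walk enters $U$ in one step, stays there and reaches $S$ almost surely, so the measures $\omega_i$ converge to those of the limiting walk. Let $g$ be $1$-Lipschitz. In the limit, an unlabeled vertex outside $U$ receives an average of the values of its neighbors in $U$. A labeled vertex outside $U$ has a labeled neighbor in $I$, whose value differs by at most $1$. So the limiting stretch is at most $11\Lambda_U+2$, and any sufficiently small $\eta$ will do. □

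### C.4. The bound is optimal

**Theorem C.6 (Matching Lower Bound).** *Let $\kappa$ and $\Delta$ exceed a suitable absolute constant, and let $0<\delta\le1$. There are a connected $W$ with $\Delta(W)\le\Delta$ and a set $S$ with $|S|\le2^\kappa$ such that, for $\rho=\mathrm{hd}$, every $\delta$-small $\mathbf f$ has*
$$\Lambda(\mathbf f)\ge c\kappa\sqrt{\Delta/\delta}.$$

*Proof.* For every large prime $q\equiv1\pmod4$, Lubotzky et al. (1988) construct a connected $6$-regular graph $\Gamma$ on $N\in\{q(q^2-1)/2,\ q(q^2-1)\}$ vertices. Its girth is at least $\frac23\log_5N$, and its unnormalized Laplacian has spectral gap at least $6-2\sqrt5>1$. For large $\kappa$ we can choose $q$ with $2^{\kappa/2}\le N\le2^\kappa$. Write $\operatorname{dist}$ for the hop-distance in $\Gamma$, and call its vertices **hubs**.

*Construction.* Let $R:=\lceil\sqrt{\Delta/\delta}\rceil$ and $l:=\lceil\sqrt\kappa\rceil$.

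- Replace each edge of $\Gamma$ by a **cable**, which is a path with edge weights $\min\{R,2^{|k|}\}$ for $k=-R,\dots,R$. Call its middle edge the **neck**. Add selfloops that raise the degrees of both ends of the neck to $\Delta$.
- Attach to each hub a **stem**, which is a path with edge weights $\max\{R2^{-k},R/l\}$ for $k=0,\dots,Rl-1$. The far ends of the stems form $S$. We index each label by its hub.

Every vertex $i$ outside the necks has $d_i\le7w_{ij}$ for all its neighbors $j$. The ends of the necks have $d_i\le\Delta w_{ij}$. So $\Delta(W)\le\Delta$. Also $\operatorname{vol}(V)\le CNR^2$.

*Reduction to $\Gamma$.* Fix a $\delta$-small $\mathbf f$, so that $\mathbf x\ge\mathbf 1$. In $\tilde W_{\mathbf f}$, let $n_{ij}$ be the weight of the neck of cable $ij$. Let $c_{ij}$ and $\beta_i$ be the series conductances of the cables and the stems. We claim that
$$c_{ij}\ge\tfrac16,\qquad\beta_i\ge l^{-2},\qquad\sum_i\beta_i\le CNl^{-2},\qquad\sum_{ij\in\Gamma}n_{ij}\le CN.\tag{7}$$
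The first two bounds hold already for $W$, and weights have only increased. For the third, $\beta_i$ is at most the total weight of its stem divided by $(Rl)^2$, and (3) applies. For the fourth, use $2x_kx_{k'}\le x_k^2+x_{k'}^2$, and note that summing over the ends $k$ of all necks gives
$$\Delta\sum_k(x_k^2-1)\le\delta\operatorname{vol}(V)\le CN\Delta.$$

By the series law, every hub $i$ and every label $y$ satisfy
$$\sum_{j\sim i}c_{ij}(\omega_i(y)-\omega_j(y))+\beta_i\omega_i(y)=\beta_y1_{\{i=y\}}.\tag{8}$$
Moreover, $c_{ij}(\omega_i-\omega_j)$ equals $n_{ij}$ times the difference of $\omega$ across the neck. Between labels we have $\mathrm{hd}\ge R\operatorname{dist}$. So any functions $g_{ij}$ that are $1$-Lipschitz on $\Gamma$ satisfy
$$\Sigma:=\sum_{ij\in\Gamma}c_{ij}\langle\omega_i-\omega_j,g_{ij}\rangle\le CN\Lambda(\mathbf f)/R.\tag{9}$$
It suffices to find such functions with $\Sigma\ge c\kappa N$.

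*Test functions.* Let $h:=\lfloor\theta\kappa\rfloor$ for a small absolute constant $\theta\le1/10$, so that the girth exceeds $4h+2$. Define
$$\zeta(k):=\max\{0,\min\{k,2h-k\}\},\qquad\Psi(r):=\sum_{0\le k<r}\zeta(k),$$
$$g_{ij}(y):=\Psi(\operatorname{dist}(j,y))-\Psi(\operatorname{dist}(i,y)).$$
The vertices within distance $2h$ of $\{i,j\}$ induce a tree. On this tree, $g_{ij}$ equals $\zeta(\operatorname{dist}(i,\cdot))$ on the side of $i$ and $-\zeta(\operatorname{dist}(j,\cdot))$ on the side of $j$. It vanishes at distance $2h$ and beyond. So $g_{ij}$ is $1$-Lipschitz. Summation by parts with (8) gives
$$\Sigma=\sum_{i,y}\beta_i\,\omega_i(y)\,\Psi(\operatorname{dist}(i,y))\ge\frac{h(h-1)}{2l^2}\sum_{\operatorname{dist}(i,y)>h}\omega_i(y).\tag{10}$$

*Most walks end far away.* Fix $y$ and let $G_i:=\omega_i(y)/\beta_y$. Summing (8) over $i$ gives $\sum_i\beta_iG_i=1$, hence $\sum_iG_i\le l^2$. For $s\ge2l^2/N$, the function $\chi:=\min\{(G-s)_+,s\}$ is therefore supported on at most $N/2$ hubs. Testing (8) against $\chi$ and using the spectral gap, we obtain
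$$s\ge\chi_y\ge\sum_{ij\in\Gamma}c_{ij}(\chi_i-\chi_j)^2\ge\frac1{12}\sum_i\chi_i^2\ge\frac{s^2}{12}\,|\{G\ge2s\}|.$$
So the $k$-th largest value of $G$ is at most $\max\{4l^2/N,\ 24/k\}$. A ball of radius $h$ contains at most $7^h\le2^{0.3\kappa}$ hubs. For large $\kappa$, the sum of $G$ over such a ball is thus at most $1+24(1+h\log7)\le Ch$. With (7),
$$\sum_{\operatorname{dist}(i,y)\le h}\omega_i(y)\le Ch\sum_y\beta_y\le C\theta N\le N/2,$$
provided that $\theta$ is small enough. Since $\sum_{i,y}\omega_i(y)=N$, inequality (10) gives $\Sigma\ge c\kappa N$. Now (9) yields $\Lambda(\mathbf f)\ge c\kappa R$. □

**Remark 4.** The factor $\kappa^2$ in Proposition C.3 is therefore optimal too, since a factor of smaller order would improve Theorem C.4.

**Remark 5.** Two points remain open. First, Theorem C.4 proves that $\mathbf f$ exists but gives no efficient algorithm for finding it. Second, Theorem C.6 concerns $\delta$-small adjustments. For unrestricted $\mathbf f$, the dependence on $\Delta$ disappears for a single $g$ (Corollary B.4) and for $\varepsilon$-graphs (Corollary C.5). We do not know whether it disappears for all $g$ at once on every graph.
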